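\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Proj}{\operatorname{Proj}_m}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The modified projection algorithm for magnitude and rate limited
control allocation: A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short analysis of the adaptive control allocator with the
modified projection algorithm of Tohidi and Yildiz. The projection operator is
written as a single formula, and the error analysis is reduced to two scalar
differential inequalities. For a magnitude and rate bounded total control
input, and adaptive parameters that start within the projection bounds, we
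obtain boundedness, exponential convergence to an explicit compact set, and a
design rule that enforces the actuator limits. The main theorem of Tohidi and
Yildiz also asserts convergence to a particular set $E_2$. An example with two
actuators shows that this assertion is false in general. We prove it, with the
formula for $E_2$ unchanged, under an additional condition that can be met by
speeding up the reference model.
\end{abstract}

\section{Introduction}

An actuator can move only so far and only so fast, and an adaptive law that
ignores either limit may issue commands that cannot be executed. Adaptive
controllers that respect both limits are developed by \citet{Leo09},
\citet{Yon14} and \citet{Gau19}. In an over-actuated system, the limits also
concern the control allocator, which divides the requested effort among the
actuators \citep{Joh13}.

An allocator that adapts to unknown actuator effectiveness is introduced by
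\citet{Toh16}. Magnitude limits are imposed on it by \citet{Toh19,Toh20},
through an element-wise form of the projection operator \citep{Pom92,Lav11}.
\citet{TY} modify this operator so that it limits the rates of the adaptive
parameters as well. Their main result, Theorem 4.5, states that the allocator
signals are bounded, that they converge to a set $E_2$, and that the projection
bounds can be selected to satisfy the actuator limits.\footnote{Statements and
numbering attributed to \citet{TY} are those of the arXiv version.} The
argument uses a composite Lyapunov function and four lemmas: an invariance
property, a trace inequality, a continuity proof over nine regions of the
plane, and a Lipschitz estimate in four cases. We know of no later
simplification or correction.

The question addressed here is how much of this work the result needs. We
replace the four lemmas by one identity, from which the required properties of
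the operator can be read off. The allocation error is then the output of a
stable linear system with a bounded input, so that neither the trace inequality
nor the composite Lyapunov function is needed.

It must be said at the outset that the printed theorem cannot be proved in full:
convergence to $E_2$ fails in an example that satisfies the hypotheses of the
theorem and of its lemmas. For an admissible total control input and initial
parameters within the projection bounds, both of which the original proof also
assumes, we prove the other assertions at full strength, along with convergence
to an explicit compact set. Convergence to $E_2$ itself is proved under one
additional condition, which holds for a sufficiently fast reference model.

The closest earlier argument is that of \citet[Theorem 2]{Toh19} for the
conventional projection. It also exploits the boundedness of the parameters and
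the linearity of the update direction in the error, but it keeps the composite
Lyapunov function and a trace inequality. Our tools are standard. The
invariance argument is the usual one for projection operators \citep{Lav11},
the first differential inequality is the comparison estimate of
\citet[Chapter 9]{Kha02}, and the way the two inequalities are combined is an
elementary form of the cone condition from the theory of inertial manifolds
\citep{Mal88,Rob93}. The only outside result used in the proofs is the
existence, uniqueness and continuation theorem for differential equations with
a locally Lipschitz right-hand side.

Section \ref{sec:not} fixes the notation and recalls the operator. Section
\ref{sec:prob} describes the allocator and the assertions under study. The
proof is in Section \ref{sec:main}, the counterexample is in Section
\ref{sec:ex}, and Section \ref{sec:sum} summarizes the results.

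\section{Notations and preliminaries}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
$\|\cdot\|_F$ for the Frobenius norm, and $\|e\|_P=(e^TPe)^{1/2}$ for a
symmetric positive definite $P$. For $s\in\R$, let
\[
s^+=\max\{s,0\},\qquad s^-=\min\{s,0\},\qquad \sigma(s)=\min\{1,(1-s)^+\}.
\]

The operator acts separately on each entry of a pair of $r\times m$ matrices.
Each entry has its own design parameters, and we omit the indices $i,j$ when
only one entry is involved. The bounds $\theta_{min},\theta_{max},Y_{min},Y_{max}$
and the tolerances $\zeta,\epsilon>0$ satisfy
\begin{equation}\label{eq:tol}
\theta_{min}+\zeta<0<\theta_{max}-\zeta,\qquad
Y_{min}+\epsilon<0<Y_{max}-\epsilon .
\end{equation}
They determine the convex quadratics
\[
f(\theta)=\frac{(\theta-\theta_{min}-\zeta)(\theta-\theta_{max}+\zeta)}
{(\theta_{max}-\theta_{min}-\zeta)\zeta},\qquad
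h(y)=\frac{(y-Y_{min}-\epsilon)(y-Y_{max}+\epsilon)}
{(Y_{max}-Y_{min}-\epsilon)\epsilon}.
\]
The function $f$ equals $1$ at the endpoints of $[\theta_{min},\theta_{max}]$
and exceeds $1$ outside this interval. The same is true of $h$ and
$[Y_{min},Y_{max}]$. With $\hat f=\min\{1,f\}$ and $\hat h=\min\{1,h\}$, the
operator of \citet{TY} is given by the first applicable line of
\begin{equation}\label{eq:proj}
\Proj(\theta,y)=
\begin{cases}
y(1-\hat f)(1-\hat h)&\text{if } f\ge0,\ yf'\ge0,\ h\ge0,\\
y(1-\hat f)&\text{if } f>0,\ yf'>0,\\
y(1-\hat h)&\text{if } h>0,\\
y&\text{otherwise,}
\end{cases}
\end{equation}
where $f$ and $f'$ are evaluated at $\theta$, and $h$ at $y$. We also set
\[
\bar\theta_{i,j}=\max\{\theta_{max_{i,j}},-\theta_{min_{i,j}}\},\qquad
\bar Y_{i,j}=\max\{Y_{max_{i,j}},-Y_{min_{i,j}}\},
\]
and denote by $\Omega\subset\R^{r\times m}$ the box
$\prod_{i,j}[\theta_{min_{i,j}},\theta_{max_{i,j}}]$.

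\section{Problem statement}\label{sec:prob}

Let $B\in\R^{r\times m}$ have rank $r<m$, and let the unknown actuator
effectiveness $\Lambda\in\R^{m\times m}$ be diagonal and positive definite. The
allocator seeks an actuator command $u$ for which $B\Lambda u$ matches the total
control input $v_s$. It consists of $\dot\xi=A_m\xi+B\Lambda u-v_s$, a reference
model $\dot\xi_m=A_m\xi_m$ with $A_m$ Hurwitz, the command $u=\theta_v^Tv_s$,
and an adaptive law for $\theta_v\in\R^{r\times m}$.

An \emph{ideal parameter} is a matrix $\theta_v^*$ with
$B\Lambda\theta_v^{*T}=I_r$. One exists because $B\Lambda$ has rank $r$. In
terms of $e=\xi-\xi_m$ and $\tilde\theta_v=\theta_v-\theta_v^*$, the allocator is
\begin{equation}\label{eq:sys}
\dot e=A_me+B\Lambda\tilde\theta_v^Tv_s,\qquad
\dot\theta_v=\Gamma\Proj(\theta_v,Y),\qquad Y=-v_se^TPB.
\end{equation}
Here $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$, $P$ and $Q$ are
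symmetric positive definite, and $A_m^TP+PA_m=-Q$. Let
$\tilde\theta_{max}=\max_{\theta\in\Omega}\|\theta-\theta_v^*\|_F$.

We call $v_s$ \emph{admissible} if it is absolutely continuous, with
$|v_{s_i}|\le M_i$ and $|\dot v_{s_i}|\le L_i$ for given positive $M_i$ and
$L_i$. The actuator limits are
\begin{equation}\label{eq:lim}
u_{min_j}\le u_j\le u_{max_j},\qquad
\bar u_{min_j}\le\dot u_j\le\bar u_{max_j},\qquad j=1,\dots,m,
\end{equation}
with negative lower limits and positive upper limits. Rate bounds are understood
at the times when $\dot v_s$ exists.

For admissible $v_s$, Theorem 4.5 of \citet{TY} makes three assertions.
\begin{enumerate}
\item[(A)] The signals $e$ and $\tilde\theta_v$ are bounded.
\item[(B)] The pair $(e,\tilde\theta_v)$ converges to
\begin{equation}\label{eq:E2}
E_2=\Big\{(e,\tilde\theta_v):\
\|e\|^2\le\frac{2\|\tilde\theta_v\|_F^2\|Y_{MAX}\|_F}{\lambda_{min}(Q)},\
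\|\tilde\theta_v\|\le\tilde\theta_{max}\Big\}.
\end{equation}
\item[(C)] The projection bounds can be selected so that \eqref{eq:lim} holds.
\end{enumerate}
The lemmas behind that theorem assume $\theta_v(0)\in\Omega$,
$h(Y_{i,j}(0))\le1$ and $f(\theta^*_{v_{i,j}})\le0$. We need only the first of
these. The matrix $Y_{MAX}$ is described there as an entry-wise bound on $|Y|$,
which may mean the design bound $\bar Y$ or a bound on the actual signal. To
cover both meanings, we allow $Y_{MAX}$ to be any fixed nonzero matrix.

The problem is to prove (A) and (C), and to find conditions under which (B)
holds.

\section{Analysis of the modified projection algorithm}\label{sec:main}

The following lemma contains everything that we use about the operator.

\begin{lemma}\label{lem}
For all $\theta,y\in\R$,
\begin{equation}\label{eq:formula}
\Proj(\theta,y)=\sigma(h(y))
\big[\sigma(f(\theta^+))\,y^++\sigma(f(\theta^-))\,y^-\big].
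\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\Proj$ is locally Lipschitz on $\R^2$;
\item[(b)] $\Proj(\theta,y)\le0$ if $\theta\ge\theta_{max}$, and
$\Proj(\theta,y)\ge0$ if $\theta\le\theta_{min}$;
\item[(c)] $|\Proj(\theta,y)|\le\min\{|y|,\bar Y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tol}, the roots of $f$ lie on opposite sides of zero. Hence
$f(0)<0$, and wherever $f(\theta)\ge0$, the derivative $f'(\theta)$ is nonzero
and has the sign of $\theta$. For $y>0$, definition \eqref{eq:proj} therefore
multiplies $y$ by $\sigma(h(y))$ and, if $\theta>0$, also by
$\sigma(f(\theta))$. Since $\sigma(f(0))=1$, this is \eqref{eq:formula}. The
case $y<0$ is symmetric, and both sides vanish at $y=0$.

Sums, products and compositions of locally Lipschitz functions are locally
Lipschitz, which gives (a). The coefficient of $y^+$ vanishes for
$\theta\ge\theta_{max}$, and that of $y^-$ vanishes for $\theta\le\theta_{min}$,
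which gives (b). Finally, $0\le\sigma\le1$, and $\sigma(h(y))=0$ for
$|y|\ge\bar Y$, which gives (c).
\end{proof}

To state the main theorem, let $M=[M_1,\dots,M_r]^T$ and define the positive
constants
\begin{gather*}
\alpha=\frac{\lambda_{min}(Q)}{2\lambda_{max}(P)},\qquad
b=\|\Lambda\|\,\|M\|\,\|P^{1/2}B\|,\qquad
c=\|\Gamma\|\,\|M\|\,\|P^{1/2}B\|,\\
U_j=\min\{u_{max_j},-u_{min_j}\},\qquad
R_j=\min\{\bar u_{max_j},-\bar u_{min_j}\}.
\end{gather*}

\begin{theorem}\label{thm}
Let $v_s$ be admissible, $\theta_v(0)\in\Omega$ and $e(0)\in\R^r$, and let
$\theta_v^*$ be any ideal parameter. Then \eqref{eq:sys} has a unique solution
on $[0,\infty)$, and the following hold.
\begin{enumerate}
\item[(A)] The signals $e$ and $\tilde\theta_v$ are bounded, $\theta_v$ stays
in $\Omega$, and $(e,\tilde\theta_v)$ converges exponentially to the compact set
\[
E_1=\{(e,\tilde\theta_v):\ \|e\|_P\le b\tilde\theta_{max}/\alpha,\
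\|\tilde\theta_v\|_F\le\tilde\theta_{max}\}.
\]
\item[(B)] If, in addition, some $k>0$ satisfies
\begin{equation}\label{eq:gap}
\frac bk+ck\le\alpha,\qquad
\frac{k^2}{\lambda_{min}(P)}\le\frac{2\|Y_{MAX}\|_F}{\lambda_{min}(Q)},
\end{equation}
then $(e,\tilde\theta_v)$ converges exponentially to $E_2$. With all other data
fixed, such a $k$ exists once $(A_m,Q)$ is replaced by $(\ell A_m,\ell Q)$ with
$\ell$ sufficiently large.
\item[(C)] The actuator limits \eqref{eq:lim} hold whenever
\begin{equation}\label{eq:design}
\sum_{i=1}^r\bar\theta_{i,j}M_i\le U_j,\qquad
\sum_{i=1}^r\big(\bar\theta_{i,j}L_i+\gamma_i\bar Y_{i,j}M_i\big)\le R_j,
\qquad j=1,\dots,m.
\end{equation}
Design parameters satisfying \eqref{eq:tol} and \eqref{eq:design} always exist,
and can be chosen independently of $A_m$, $Q$ and $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem}(a), there is a unique solution on a maximal interval $[0,T)$.
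By Lemma \ref{lem}(b), an entry of $\theta_v$ cannot increase while it is at or
above its upper bound, or decrease while it is at or below its lower bound.
Hence $\theta_v$ stays in $\Omega$.

Put $p=\|e\|_P$ and $q=\|\tilde\theta_v\|_F$. These functions of time are
locally Lipschitz, and almost everywhere they satisfy
\begin{equation}\label{eq:pq}
\dot p\le-\alpha p+bq,\qquad |\dot q|\le cp.
\end{equation}
Indeed, where $p>0$, the first inequality follows from
\[
p\dot p=-\tfrac12e^TQe+e^TPB\Lambda\tilde\theta_v^Tv_s\le-\alpha p^2+bpq.
\]
Where $p=0$, the function $p$ has a minimum, so $\dot p=0$ if the derivative
exists, and the inequality holds again. For the second inequality, Lemma
\ref{lem}(c) gives
\[
|\dot q|\le\|\dot\theta_v\|_F\le\|\Gamma\|\,\|Y\|_F
=\|\Gamma\|\,\|v_s\|\,\|B^TPe\|\le cp.
\]

(A) Since $q\le\tilde\theta_{max}$, integrating the first inequality in
\eqref{eq:pq} yields
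\[
p(t)\le p(0)\exp(-\alpha t)+b\tilde\theta_{max}/\alpha .
\]
The solution is thus bounded, so $T=\infty$, and it converges exponentially to
$E_1$.

(B) By \eqref{eq:pq} and the first inequality in \eqref{eq:gap},
\[
\frac{d}{dt}(p-kq)\le-(\alpha-ck)p+bq\le-\frac bk\,(p-kq).
\]
Hence $p(t)\le kq(t)+p(0)\exp(-bt/k)$, and the second inequality in
\eqref{eq:gap} gives
\[
\|e(t)\|\le
\Big(\frac{2\|Y_{MAX}\|_F}{\lambda_{min}(Q)}\Big)^{1/2}\|\tilde\theta_v(t)\|_F
+\frac{p(0)\exp(-bt/k)}{\lambda_{min}(P)^{1/2}}.
\]
As $\|\tilde\theta_v\|\le q\le\tilde\theta_{max}$, the last term bounds the
distance from $(e,\tilde\theta_v)$ to $E_2$.

Scaling $(A_m,Q)$ by $\ell$ leaves $P$, $b$ and $c$ unchanged and multiplies
$\alpha$ by $\ell$. The $k$ that gives equality in the second part of
\eqref{eq:gap} is proportional to $\ell^{-1/2}$. Then $b/k+ck=O(\ell^{1/2})$,
so the first part holds for large $\ell$.

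(C) We have $|\theta_{v_{i,j}}|\le\bar\theta_{i,j}$ and, by Lemma \ref{lem}(c),
$|\dot\theta_{v_{i,j}}|\le\gamma_i\bar Y_{i,j}$. Since
\[
u_j=\sum_{i=1}^r\theta_{v_{i,j}}v_{s_i},\qquad
\dot u_j=\sum_{i=1}^r
\big(\theta_{v_{i,j}}\dot v_{s_i}+\dot\theta_{v_{i,j}}v_{s_i}\big),
\]
condition \eqref{eq:design} implies $|u_j|\le U_j$ and $|\dot u_j|\le R_j$. To
satisfy \eqref{eq:tol} and \eqref{eq:design}, take
\[
\theta_{max_{i,j}}=-\theta_{min_{i,j}}
=\min\Big\{\frac{U_j}{rM_i},\frac{R_j}{2rL_i}\Big\},\qquad
Y_{max_{i,j}}=-Y_{min_{i,j}}=\frac{R_j}{2r\gamma_iM_i},
\]
and let each tolerance be half of the corresponding upper bound.
\end{proof}

The remarks below are not needed for the theorem. They describe its scope and
treat two other ways of reading assertion (B).

\begin{remark}
The box chosen in (C) need not contain an ideal parameter. This causes no
conflict with (A) or (B), since the proof makes no assumption on the location of
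$\theta_v^*$. Parts (A) and (B) also hold for $\theta_v(0)\notin\Omega$, with the
same proof, if $\Omega$ is replaced throughout by the smallest box containing
$\Omega$ and $\theta_v(0)$. Like the original theorem, Theorem \ref{thm}
concerns the allocator and says nothing about the state of the plant.
\end{remark}

\begin{remark}
If assertion (B) is required only for \emph{some} ideal parameter, then it holds
without \eqref{eq:gap}. The signal $e$ does not depend on the choice of
$\theta_v^*$, so part (A), applied with any one choice, gives a constant $\rho$
with $\limsup_{t\to\infty}\|e\|\le\rho$. Since $m>r$, the ideal parameters form
an unbounded affine space. One of them therefore has a Frobenius distance $d$
from $\Omega$ with $2d^2\|Y_{MAX}\|_F>\lambda_{min}(Q)\rho^2$. For this choice
$\|\tilde\theta_v\|_F\ge d$, and every solution in Theorem \ref{thm} eventually
stays in $E_2$. This recovers all three printed assertions, but only by making
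$E_2$ large, and it says no more about performance than part (A).
\end{remark}

\begin{remark}
Lemma 4.2 of \citet{TY} suggests that $\|\tilde\theta_v\|_F^2$ in \eqref{eq:E2}
may be a misprint for $\tilde\theta_{max}$. A bound of that form holds without
\eqref{eq:gap} if $Y_{MAX}$ bounds the actual signal $|Y(t)|$, and such a matrix
exists by part (A). Let $D=2\|\Lambda\|\tilde\theta_{max}\|Y_{MAX}\|_F$. Then
\[
\frac{d}{dt}p^2=-e^TQe-2\operatorname{tr}(\tilde\theta_v^TY\Lambda)
\le-\lambda_{min}(Q)\|e\|^2+D\le-2\alpha p^2+D,
\]
and integration gives
\[
\limsup_{t\to\infty}\frac1t\int_0^t\|e\|^2\,d\tau\le\frac{D}{\lambda_{min}(Q)},
\qquad
\limsup_{t\to\infty}\|e\|^2\le
\frac{\lambda_{max}(P)}{\lambda_{min}(P)}\,\frac{D}{\lambda_{min}(Q)}.
\]
For $\|\Lambda\|\le1$, the suggested bound thus holds in the mean, and it holds
as an ultimate bound up to the condition number of $P$. With the design bound
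$\bar Y$ as $Y_{MAX}$ it is false, as the next section shows.
\end{remark}

\section{Counterexample}\label{sec:ex}

\subsection{A two-actuator model}

Let $r=1$, $m=2$ and
\[
B=[10\ \ 10],\quad \Lambda=I_2,\quad A_m=-1,\quad P=1,\quad Q=2,\quad
v_s\equiv1,\quad M_1=1,
\]
with any gain $\Gamma=\gamma>0$. For both entries, take
$\theta_{max}=-\theta_{min}=0.1$, $\zeta=0.01$, $Y_{max}=-Y_{min}=1$ and
$\epsilon=0.1$. Start from $\theta_v(0)=0$ and $e(0)=-0.1$. Then
$\theta_v(0)\in\Omega$, $h(Y_{1,j}(0))=1$, and the ideal parameter
$[0.05\ \ 0.05]$ has $f<0$ in both entries. All hypotheses of the original
theorem and of its lemmas are met.

The solution of \eqref{eq:sys} is
\begin{equation}\label{eq:sol}
\theta_v(t)=0,\qquad e(t)=-1+0.9\exp(-t),\qquad Y_{1,j}(t)=10-9\exp(-t).
\end{equation}
To check this, note that $Y_{1,j}\ge1$ makes $\Proj$ vanish, and that
$\theta_v=0$ reduces the error equation to $\dot e=-e-1$.

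\subsection{Results}

Every ideal parameter in $\Omega$ has the form $[s\ \ \ 0.1-s]$ with
$0\le s\le0.1$, so
\[
\|\tilde\theta_v\|_F^2\le\tilde\theta_{max}^2=(0.1+s)^2+(0.2-s)^2\le0.05 .
\]
The design bound on $Y$ is $[1\ \ 1]$, and the least bound on the actual signal
is $[10\ \ 10]$. With either of them as $Y_{MAX}$, every point of $E_2$ has
$e^2\le0.05\cdot10\sqrt2<0.71$. However, $e(t)^2\to1$. Assertion (B) of Section
\ref{sec:prob} therefore fails for every ideal parameter in $\Omega$, and it
still fails if $\|\tilde\theta_v\|_F^2$ is enlarged to $\tilde\theta_{max}^2$.
For the design bound, dropping the square does not help either, because
$\sqrt{0.05}\cdot\sqrt2<0.32$.

The solution \eqref{eq:sol} also contradicts Lemma 4.1 of \citet{TY}, according
to which $Y_{i,j}$ stays in $[Y_{min},Y_{max}]$. The projection stops $\theta_v$
when $Y$ reaches its bound, but $Y$ depends on $e$ and $v_s$ and can keep moving.
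The rate limit survives because Lemma \ref{lem}(c) holds for every value of $Y$.

Finally, the example shows that the factor $2$ in \eqref{eq:gap} cannot be
increased. Take $\theta_v^*=[0.05\ \ 0.05]$ and regard $\|Y_{MAX}\|_F$ as a free
constant. Along \eqref{eq:sol}, $\|\tilde\theta_v\|_F^2=1/200$, so convergence to
$E_2$ fails for every $\gamma$ when $\|Y_{MAX}\|_F<200$. On the other hand,
$\alpha=1$, $b=\sqrt{200}$ and $c=\gamma\sqrt{200}$, so \eqref{eq:gap} can be
satisfied for small $\gamma$ as soon as $\|Y_{MAX}\|_F>200$.

\section{Summary}\label{sec:sum}

One formula for the modified projection operator and two scalar inequalities
suffice to analyze the allocator. For admissible inputs and initial parameters
within the projection bounds, they give existence, uniqueness, boundedness,
exponential convergence to $E_1$, and explicit projection bounds that enforce
the magnitude and rate limits. Convergence to the originally stated set $E_2$ is
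false in general, and holds under condition \eqref{eq:gap}.

\end{document}
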